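# Pricing shared infrastructure without knowing the demand: Worst-case optimality of local tolls in congestion games

Claude

*Autonomous unpublished manuscript*

**The best local tolls for atomic congestion games solve a linear program, but they have been known to be optimal only among mechanisms that price each resource separately. We prove that the same program limits every deterministic, one-shot mechanism that does not know the users' action sets. The mechanism may know the infrastructure, observe the whole allocation, and charge each user an arbitrary function of it. The result concerns the worst-case price of anarchy over arbitrary action sets. It holds for any number of users and any positive resource costs, and uses no complexity assumption. For routing games, we construct networks on which edge tolls tailored to the topology do no better than local tolls. We then compare the resulting limit $L$ with the best factor $G$ attainable in polynomial time from full information (unless P = NP). For latencies with convex total cost, $L=O(G^4)$, and the exponent cannot be lowered below 2. For polynomial latencies of degree $d$ with nonnegative coefficients, $L/G=2^{(1-\ln 2+o(1))\,d/\ln d}$. The near-equality of $L$ and $G$ observed at low degrees therefore does not persist.**

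The operator of a road or communication network knows its infrastructure, and can increasingly measure how all of it is used. It cannot see which alternatives each user had. Incentives must usually be designed without this private information.

Paccagnan, Chandan, Ferguson and Marden [1, 2] studied one way of doing so, namely *local tolls*, where the price of a resource depends only on its own latency and load. They computed the best local tolls by linear programming. For polynomial latencies of low degree, these tolls come remarkably close to tolls designed from the entire instance.

Local tolls, however, discard much more than the private information. They ignore the rest of the infrastructure, the traffic elsewhere and the identities of the users, and they add prices along a route. This leaves two questions:

- Can a planner who uses everything except the users' private alternatives do better than local tolls?
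- How much efficiency is lost by not knowing those alternatives?

We study them in the following model. An *infrastructure* consists of users $N=\{1,\dots,n\}$, a finite set of resources $E$, and costs $c_e:2^N\to\mathbb R_{\ge0}$ that vanish exactly on the empty set. A *demand* gives each user a nonempty action set $\mathcal A_i\subseteq 2^E$. In an allocation $a=(a_1,\dots,a_n)$, resource $e$ is used by $S_e(a)=\{i:e\in a_i\}$, and the system cost is

$$SC(a)=\sum_{e\in E}c_e(S_e(a)).$$

The *standard case* [4] is $c_e(S)=|S|\,\ell_e(|S|)$ for a positive latency $\ell_e$. We then write $c_e(x)=x\ell_e(x)$. The general form also covers weighted users, several vehicle classes and cost sharing.

An *oblivious mechanism* is any collection of functions $C_i:(2^E)^n\to\mathbb R$ chosen with knowledge of the infrastructure but not of the demand. The value $C_i(a)$ is the total cost perceived by user $i$, including travel time and payments. We impose no additivity, anonymity, continuity or computability.

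We also allow communication. In a mechanism *with $K$ bits of messages*, each user selects a message $m_i$ along with her action, and perceives the cost $C_i(a,m)$. The message sets are fixed before the demand, and there are at most $2^K$ message profiles. We require a pure Nash equilibrium to exist whenever all action sets are singletons. This is automatic when $K=0$.

The *price of anarchy* of a mechanism is the least $\rho$ such that $SC(a)\le\rho\,SC(o)$ for every demand, every pure Nash equilibrium allocation $a$, and every feasible allocation $o$.

**Our Main Contributions.**

- In the worst case over infrastructures and arbitrary action sets, local tolls are optimal among all oblivious mechanisms. This remains true with $o(|E|)$ bits of messages (Theorem 1).
- For every positive latency, there are routing networks on which congestion-dependent edge tolls gain nothing from knowing the topology, when the number of users is unrestricted (Theorem 2).
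- For latencies with convex total cost, the optimal oblivious price of anarchy is at most a fixed power of the best factor achievable in polynomial time from full information. For polynomial latencies, we determine the ratio of the two up to lower-order terms in the exponent, and it is unbounded in the degree (Theorem 3).

**Review of Information in Toll Design.** Optimal local tolls were found in [1, 2] and independently in [3]. The lower bounds there apply to additive tolls that depend on a resource's own load. Work on optimal cost sharing likewise assumes separability [9, 10].

Tolls computed from the whole instance were designed in [5, 6]. Paccagnan and Gairing [7] showed that they attain the NP-hardness threshold of central optimization. Hardness of this kind also limits efficiently computable non-separable mechanisms [8]. It cannot give our bound, which lies above the hardness threshold. We know of no earlier tight bound for non-separable mechanisms in congestion games.

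Several of our tools have precedents. The upper bound in Theorem 1 is the usual smoothness argument [18]. Hill, Collins and Brown [12] showed that users are indifferent between their equilibrium and optimal actions in worst-case instances of a given local toll. We need a distributional form of this indifference that works for all mechanisms. We combine it with the blowing-up lemma of information theory [15, 16]. Hiding a good solution by symmetry is also the idea behind Vondrák's oracle lower bounds [17].

Theorem 2 uses layered instances of the kind found in [3, 13, 14]. It also uses Ramsey's theorem, which Christodoulou and Sgouritsa [11] applied to topology-aware cost sharing.

## Results

For a cost $c$, let $L_n(c)$ be the value of the following linear program. Its variables are $\rho$ and $f_i(S)$ for $i\in S\subseteq N$.

$$\min\ \rho\quad\text{s.t.}\quad c(A)-\rho\,c(O)\le\sum_{i\in A\setminus O}f_i(A)-\sum_{i\in O\setminus A}f_i(A\cup\{i\})\qquad\forall A,O\subseteq N.\tag{1}$$

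The associated local mechanism makes user $i$ perceive $f_i(S)$ on a resource of cost $c$ that she uses as a member of $S$.

In the standard case, averaging over permutations of the users gives a solution with $f_i(S)=f(|S|)$. The constraints then read

$$c(x+y)-\rho\,c(x+z)\le y f(x+y)-z f(x+y+1)\tag{2}$$

for all nonnegative integers with $x+y+z\le n$. Up to inverting $\rho$ and rescaling $f$, this is the program of [2, Thm. 1]. Taking $x=z=0$ shows that the toll $f-\ell$ is nonnegative, and pure equilibria exist by [4].

**Optimal Oblivious Mechanisms.** Let $c_{\min}$ and $c_{\max}$ be the smallest and largest values of $c$ on nonempty sets.

**Theorem 1.**

*(i) On every infrastructure, the local mechanism given by Eq. (1) has price of anarchy at most $\max_e L_n(c_e)$. The bound also holds for coarse correlated equilibria.*

*(ii) Suppose that an infrastructure contains $M$ resources of cost $c$. Every oblivious mechanism with $K$ bits of messages has price of anarchy at least*

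$$\frac{L_n(c)-\xi}{1+\xi},\qquad\text{where}\quad \xi=(n+1)^2\,\frac{c_{\max}}{c_{\min}}\sqrt{\frac{2\,(K+\ln(7n))}{M}}.$$

*This holds already for demands with at most two actions per user.*

*Consequently, over all infrastructures with $n$ users and costs in a set $\mathcal C$, the optimal price of anarchy of oblivious mechanisms with $o(|E|)$ bits of messages is exactly $\sup_{c\in\mathcal C}L_n(c)$. Local mechanisms without messages attain it.*

The proof rests on a reading of the dual program. It describes a random pair $(A,O)$, giving the users of one resource in a bad allocation and in a good one. If any single user switches to her good action, the distribution of the user set does not change.

For example, take two users and $\ell(x)=x$. Let $(A,O)$ be uniform over the six pairs in which $O=\{i\}$ for some $i$ and $A\neq O$. Then $A$ equals $\emptyset,\{1\},\{2\},\{1,2\}$ with probabilities $\frac13,\frac16,\frac16,\frac13$. These probabilities are unchanged when either user switches. Yet $\mathbb E\,c(A)=5/3$, while $\mathbb E\,c(O)=1$.

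Now sample such a pair independently on many resources. No mechanism can tell a user's good action from her bad one. It might still prefer the good one by chance, or by design on particular allocations. Concentration of measure lets us remove this preference by altering a vanishing fraction of the good action.

Because the functions $C_i$ are arbitrary, the lower bound also covers any altruism or heterogeneity in the value of time that is fixed before the demand. Taking all $C_i$ equal, it covers local search with single-user moves guided by any potential function that does not depend on the action sets.

**Known topology vs unknown topology.** In a routing game, action sets are sets of paths, and a planner may hope to exploit a known network. Whether this helps was raised in the conclusions of [1]. For edge tolls, the worst-case answer is negative.

**Theorem 2.** *Let $\ell$ be a positive latency, $c(x)=x\ell(x)$ and $n\ge1$. There is a directed acyclic network, with all edge latencies equal to $\ell$ or to zero, that has the following property. For every assignment of congestion-dependent tolls to its edges, there is a finite set of users, specified by origin–destination pairs, with a pure Nash equilibrium of cost at least $L_n(c)$ times the optimum. The tolls may also depend on the paying user's origin and destination.*

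The number of users in Theorem 2 may exceed $n$. Define $L(c)=\sup_n L_n(c)$. A single local toll guarantees $L(c)$ for all numbers of users (see the supplementary material). Hence $L(c)$ is also the exact worst-case value for topology-aware edge tolls.

**Unknown demand vs known demand.** With full information and unlimited computation, personalized payments can enforce an optimum. The meaningful benchmark is therefore what full information achieves in polynomial time.

Consider the standard case with $c(x)=x\ell(x)$ convex on $\{0,1,2,\dots\}$, and let

$$G(c)=\sup_{v\in\{1,2,\dots\}}\frac{\mathbb E\,c(\mathrm{Poi}(v))}{c(v)}.$$

By [7], tolls computed in polynomial time from the whole instance have price of anarchy at most $G(c)+\varepsilon$. Approximating the minimum system cost within any factor below $G(c)$ is NP-hard. For polynomial latencies of degree at most $d$ with nonnegative coefficients, the supremum of $G$ is the Bell number $B_{d+1}$. Let $L^{(d)}$ be the supremum of $L$ over the same class.

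**Theorem 3.** *Consider positive latencies for which $c(x)=x\ell(x)$ is convex, and write $L=L(c)$, $G=G(c)$.*

*(i) There is an absolute constant $\kappa$ such that $G\le L\le\kappa G^4$. If $G<19/18$, then also $L\le 1/(1-18(G-1))$. In particular, $L\le G^\gamma$ for an absolute constant $\gamma$.*

*(ii) For all $g>1$ and $\varepsilon>0$, some such latency has $G\le g+\varepsilon$ and $L\ge g^2$.*

*(iii) As $d\to\infty$,*

$$L^{(d)}=B_{d+1}\cdot 2^{(1-\ln2+o(1))\,d/\ln d}.$$

Part (i) gives a general reason for the closeness observed in [1]. Local tolls have a finite guarantee exactly when efficiently computed global tolls do, and they are nearly efficient whenever those are.

Parts (ii) and (iii) show where the closeness ends. The slow growth in Table 1 continues without bound, and by Theorem 1 no oblivious mechanism avoids it. In particular, single-user local search with a demand-independent potential cannot reach the approximation threshold for these costs. For monotone submodular maximization over a matroid, by contrast, a suitable potential does reach the threshold [19].

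| $d$ | Full information, $B_{d+1}$ | Any oblivious mechanism, $L^{(d)}$ | Ratio |
|---|---|---|---|
| 1 | 2 | 2.012 | 1.006 |
| 2 | 5 | 5.101 | 1.020 |
| 3 | 15 | 15.551 | 1.037 |
| 4 | 52 | 55.452 | 1.066 |
| 5 | 203 | 220.401 | 1.086 |
| 6 | 877 | 967.533 | 1.103 |

**Table 1. Optimal price of anarchy for polynomial latencies of degree at most $d$.** The third column was computed in [1, 2] for local tolls. Theorem 1 shows that it is optimal among all oblivious mechanisms.

## Discussion and Conclusions

For worst-case efficiency, the distinction that matters is whether the planner knows the users' alternatives. Without that knowledge, system-wide monitoring, personalized prices and non-additive charges give no improvement over local tolls. Beating local tolls by a fixed amount through messages requires $\Omega(M)$ bits on $M$ identical resources, for fixed $n$ and $c$.

The results have limits. Theorem 1 treats deterministic mechanisms for a one-shot game. It does not cover randomness revealed to the users, or mechanisms that learn from repeated play. Its action sets are arbitrary, and this matters: in a known road network, observing a user's path reveals her origin and destination, and hence her alternatives. For such networks, Theorem 2 covers only tolls that respond to the load on their own edge. Both lower bounds leave room for improvement on particular networks.

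Finally, we have not optimized the constants in Theorem 3. The least exponent $\alpha$ with $L\le G^{\alpha+o(1)}$ as $G\to\infty$ lies between 2 and 4, and we have not determined it.

# Supplementary Material

## 1. Optimality among oblivious mechanisms

For a pair $(A,O)$ of subsets of $N$, let $A^i=(A\setminus\{i\})\cup(O\cap\{i\})$. A random pair is *balanced* if $A^i$ has the same distribution as $A$ for every $i$.

**Lemma 1.** *The program in Eq. (1) has a finite optimum. There is a balanced pair, with rational probabilities, such that*

$$\mathbb E\,c(A)=L_n(c)\,\mathbb E\,c(O)\qquad\text{and}\qquad \mathbb E\,c(O)\ge \frac{c_{\min}}{n+1}.$$

*Proof.* The choice $f_i\equiv c_{\max}$, $\rho=nc_{\max}/c_{\min}$ is feasible, and the constraints with $A=O\ne\emptyset$ force $\rho\ge1$. So the optimum is finite and attained.

The dual has weights $\theta(A,O)\ge0$ on the pairs other than $(\emptyset,\emptyset)$. It maximizes $\sum\theta(A,O)c(A)$ subject to $\sum\theta(A,O)c(O)=1$ and

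$$\sum_{O\not\ni i}\theta(S,O)=\sum_{O\ni i}\theta(S\setminus\{i\},O)\qquad\forall\, i\in S\subseteq N.\tag{3}$$

Take any nonzero $\theta\ge0$ satisfying Eq. (3), and normalize it to a probability distribution. For $S\ni i$,

$$\Pr[A^i=S]=\Pr[A=S,\ i\in O]+\Pr[A=S\setminus\{i\},\ i\in O]=\Pr[A=S].$$

Since $A^i$ and $A$ agree outside $i$, the probabilities of $S\setminus\{i\}$ agree as well. The pair is therefore balanced. In particular $\mathbb E|A|=\mathbb E|O|$, and so

$$1\le\Pr[A\ne\emptyset]+\Pr[O\ne\emptyset]\le\mathbb E|O|+\Pr[O\neq\emptyset]\le(n+1)\Pr[O\ne\emptyset].$$

This gives the bound on $\mathbb E\,c(O)$.

By strong duality, $L_n(c)$ is the maximum of $\mathbb E\,c(A)/\mathbb E\,c(O)$ over the nonzero points of the cone of nonnegative solutions of Eq. (3). The maximum is attained on an extreme ray. That ray is rational, because Eq. (3) has integer coefficients. ∎

We use McDiarmid's inequality [16]. If a function $h$ of $M$ independent variables changes by at most 1 when one variable changes, then for $s\ge0$ each of $\Pr[h\ge\mathbb Eh+s]$ and $\Pr[h\le\mathbb Eh-s]$ is at most $e^{-2s^2/M}$. The following form of the blowing-up lemma is a standard consequence.

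**Lemma 2.** *Let $\nu$ be a product measure on $\{0,1\}^M$, let $\nu(W)\ge\delta>0$, and let $r=\sqrt{2M\ln(1/\delta)}$. The points at Hamming distance more than $r$ from $W$ have measure at most $\delta$.*

*Proof.* Let $h$ be the distance to $W$. From $\delta\le\Pr[h=0]\le e^{-2(\mathbb Eh)^2/M}$ we get $\mathbb Eh\le r/2$. Hence $\Pr[h>r]\le e^{-2(r/2)^2/M}=\delta$. ∎

*Proof of Theorem 1(i).* Let $\rho=\max_eL_n(c_e)$, and let $a$, $o$ be feasible allocations. Sum the constraints of Eq. (1) over $e$, with $A=S_e(a)$ and $O=S_e(o)$. This gives

$$SC(a)-\rho\,SC(o)\le\sum_i\big[C_i(a)-C_i(o_i,a_{-i})\big].$$

The right side is nonpositive at a pure equilibrium. Its expectation is nonpositive at a coarse correlated equilibrium. ∎

*Proof of Theorem 1(ii).* We use only actions contained in the $M$ resources of cost $c$, and identify them with points of $\{0,1\}^M$. Set

$$\delta=\frac1{7n2^K},\qquad r=\sqrt{2M\ln(1/\delta)}.$$

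**Step 1: two random allocations.** For each of the $M$ resources, draw an independent copy $(A_e,O_e)$ of the pair from Lemma 1. Define

$$a_i=\{e:i\in A_e\},\qquad \hat o_i=\{e:i\in O_e\}.$$

Let $\nu_i(\cdot\mid a_{-i})$ be the conditional law of $a_i$ given $a_{-i}$. It is a product measure, because the resources are independent. By balance, $(\hat o_i,a_{-i})$ has the same law as $a$. Thus $\nu_i(\cdot\mid a_{-i})$ is also the conditional law of $\hat o_i$ given $a_{-i}$.

**Step 2: unattractive actions.** Fix a user $i$ and messages $m_{-i}$, and condition on $a_{-i}$. For an action $b$, let

$$J(b)=\min_{m_i}C_i\big((b,a_{-i}),(m_i,m_{-i})\big).$$

Let $t$ be the largest value of $J$ with $\nu_i(J\ge t)\ge\delta$, and put $W=\{b:J(b)\ge t\}$. Then $\nu_i(J>t)<\delta$ and $\nu_i(W)\ge\delta$.

The objects $J$, $t$ and $W$ depend only on $(i,m_{-i},a_{-i})$. By Step 1 and Lemma 2, each of the following statements fails with probability at most $\delta$:

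$$J(a_i)\le t,\qquad\operatorname{dist}(\hat o_i,W)\le r.\tag{4}$$

There are at most $n2^K$ pairs $(i,m_{-i})$.

By McDiarmid's inequality, each of the following statements fails with probability at most $2\delta$:

$$|SC(a)-M\,\mathbb E\,c(A)|\le \tfrac12rc_{\max},\qquad|SC(\hat o)-M\,\mathbb E\,c(O)|\le \tfrac12rc_{\max}.\tag{5}$$

The total failure probability is at most $(2n2^K+4)\delta<1$. Fix an outcome in which Eq. (5) holds and Eq. (4) holds for all $(i,m_{-i})$.

**Step 3: the demand.** Let $m$ be equilibrium messages for the demand with singleton action sets $\{a_i\}$. For each $i$, take the $J$, $t$ and $W$ that correspond to $(i,m_{-i},a_{-i})$. Choose $o_i\in W$ within distance $r$ of $\hat o_i$, and set $\mathcal A_i=\{a_i,o_i\}$.

The mechanism is oblivious, so it uses the same functions $C_i$ under this demand. By the choice of $m$,

$$C_i(a,m)=J(a_i)\le t\le J(o_i).$$

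No user gains by changing her message, her action, or both. Hence $(a,m)$ is a pure Nash equilibrium.

**Step 4: its cost.** The allocations $o$ and $\hat o$ differ on at most $nr$ resources, so $|SC(o)-SC(\hat o)|\le nrc_{\max}$.

Let $Z=M\,\mathbb E\,c(O)$. Lemma 1 gives $Z\ge Mc_{\min}/(n+1)$. Since $\ln(1/\delta)\le K+\ln(7n)$, we have $(n+1)rc_{\max}\le\xi Z$. Eq. (5) now yields

$$SC(a)\ge(L_n(c)-\xi)Z,\qquad SC(o)\le(1+\xi)Z.$$

This proves (ii). The last assertion of the theorem follows by fixing $c\in\mathcal C$ and letting $M=|E|\to\infty$. ∎

*Remark (welfare maximization).* Suppose that $c$ measures welfare and the users maximize utilities. Reverse the inequality in Eq. (1) and maximize $\rho$, with optimal value $\rho^*\in[0,1]$. The dual again gives a balanced pair, and the estimates above are two-sided. For $\xi<1$, the same proof gives an equilibrium with at most a fraction $(\rho^*+\xi)/(1-\xi)$ of the optimal welfare. The local utility designs of [20] are therefore worst-case optimal among all oblivious designs.

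## 2. Topology-aware tolls

We first justify that one local toll guarantees $L(c)$ for all numbers of users, when $L(c)$ is finite. The constraints $(x,y,z)=(0,u,0)$ and $(u-1,0,1)$ of Eq. (2) give $\ell(u)\le f(u)\le\rho\,c(u)$. The optimal solutions for $n=1,2,\dots$ thus have a pointwise convergent subsequence. Its limit satisfies all of Eq. (2) with $\rho=L(c)$. Edges of zero latency are left untolled.

*Proof of Theorem 2.*

**A layered graph.** Scale the distribution of Lemma 1 to integer weights $\theta$. For each pair $(A,O)$, create $\theta(A,O)$ vertices of *level* $|A|$. Give each of them $|A\setminus O|$ outgoing stubs, $|O\setminus A|$ incoming stubs, and the label $x=|A\cap O|$.

Sum Eq. (3) over all $i\in S$ with $|S|=u$. It follows that level $u$ has as many outgoing stubs as level $u-1$ has incoming stubs. Match these stubs to obtain a directed multigraph whose arcs all descend one level.

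There are at most $n$ parallel arcs between any two vertices. Replace each vertex by $n$ copies. Replace the $j$-th arc of each parallel class by the arcs from copy $k$ to copy $k+j \bmod n$, for all $k$. The result is a simple graph $H$ in which every copy keeps its level, label and degrees.

**The network.** Take $R$ disjoint *main* edges $e=(p_e,q_e)$, numbered $1,\dots,R$, with latency $\ell$. For each pair $e<e'$, add a source $s_{ee'}$ and a sink $t_{ee'}$. Add zero-latency *connectors* from $s_{ee'}$ to $p_e$ and $p_{e'}$, and from $q_e$ and $q_{e'}$ to $t_{ee'}$. There are exactly two routes from $s_{ee'}$ to $t_{ee'}$, and exactly one from $p_e$ to $q_e$.

By Ramsey's theorem, we can choose $R$ so that every coloring of the pairs with $2^n$ colors has a monochromatic set of $|V(H)|$ main edges. The network does not depend on the tolls.

**The demand.** Fix any tolls. Color the pair $e<e'$ with $n$ bits. Bit $u$ compares its two routes, each evaluated with load $u$ on its main edge and load 1 on its connectors. The bit is 1 if the route through $e$ costs at most as much as the route through $e'$. Take a monochromatic set of size $|V(H)|$.

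Order the vertices of $H$ as follows. Start with level 0. For $u=1,\dots,n$, place level $u$ before all lower levels if the common bit $u$ is 1, and after them otherwise. Identify the vertices, in this order, with the main edges of the monochromatic set. For every arc leaving level $u$, the route through its tail is now weakly cheaper than the route through its head, when both are evaluated at load $u$.

For each arc of $H$, introduce one user whose origin and destination belong to that pair of main edges. For each vertex $e$ with label $x$, introduce $x$ users traveling from $p_e$ to $q_e$.

Route every arc user through the tail of her arc. Each main edge in $H$ then has load equal to its level. A user leaving an edge of level $u$ would raise the load at the head from $u-1$ to $u$. Nobody else uses her connectors, because $H$ is simple. So this allocation is an equilibrium, and its cost is $n\sum\theta(A,O)c(A)$.

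Routing every arc user through the head instead costs $n\sum\theta(A,O)c(O)$. The ratio is $L_n(c)$. ∎

## 3. A queueing formula for the optimal price of anarchy

From now on, $c$ is convex on $\{0,1,2,\dots\}$, with $c(0)=0$ and $c(1)>0$. In particular, it is increasing.

A *policy* is a bounded nondecreasing function $v:\{0,1,\dots\}\to\{1,2,\dots\}$. Let

$$\omega(u)=\prod_{j<u}\frac{v(j)}{j+1},$$

let $\pi$ be $\omega$ normalized to a probability distribution, and let $U\sim\pi$ and $V=v(U)$. Then

$$v(u)\pi(u)=(u+1)\pi(u+1).\tag{6}$$

Thus $U$ is the stationary length of an infinite-server queue whose arrival rate in state $u$ is $v(u)$.

Constant policies make $U$ Poisson, and the supremum of $\mathbb E\,c(U)/\mathbb E\,c(V)$ over them is $G(c)$. The next lemma shows that $L(c)$ is the same supremum when the arrival rate may react to the queue. Its recursion is akin to that of [2, Thm. 2], and the lower bound is the dual form of the layered instances in [3, 14].

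**Lemma 3.** *We have $L(c)=\sup_v\mathbb E\,c(U)/\mathbb E\,c(V)$, where the supremum is over policies. Moreover, for any positive integers $v(0),\dots,v(k-1)$,*

$$L(c)\sum_{u<k}\omega(u)\,c(v(u))\ \ge\ \sum_{u\le k}\omega(u)\,c(u).\tag{7}$$

*Proof.* Take $n$ large. Add the constraints $(0,u,v(u))$ of Eq. (2) for $u<k$, with weights $\omega(u)$, and the constraint $(0,k,0)$, with weight $\omega(k)$. The right sides telescope to zero, which gives Eq. (7). Letting $k\to\infty$ shows that $L(c)$ is at least the supremum.

Conversely, suppose that the supremum $\rho$ is finite, and fix $n$. Set $f(0)=0$ and define recursively

$$\Delta(u)=uf(u)-c(u),\qquad f(u+1)=\min_{v\in\{1,\dots,n\}}\frac{\rho\,c(v)+\Delta(u)}{v}.$$

Let $v(u)$ be the smallest minimizer. Both the minimum and the smallest minimizer are nondecreasing functions of $\Delta(u)$.

We claim that $\Delta$ is nondecreasing. Otherwise, let $k$ be the first index with $\Delta(k)<\Delta(k-1)$. Then $f(1)\le\dots\le f(k)$ and $v(0)\le\dots\le v(k-1)$. Redefine $v(u)=v(k-1)$ for $u\ge k$, which gives a policy. Put $\bar f(u)=f(\min\{u,k\})$, and consider

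$$c(u)-\rho\,c(v(u))-\big[u\bar f(u)-v(u)\bar f(u+1)\big].\tag{8}$$

For $u<k$, this expression is zero. For $u\ge k$, it equals

$$\psi(u)=c(u)-uf(k)+\Delta(k-1).$$

The function $\psi$ is convex, and it satisfies

$$\psi(k-1)=(k-1)\big(f(k-1)-f(k)\big)\le0,\qquad\psi(k)=\Delta(k-1)-\Delta(k)>0.$$

So $\psi(u)>0$ for all $u\ge k$. The bracket in Eq. (8) has mean zero by Eq. (6). Taking expectations gives $\mathbb E\,c(U)>\rho\,\mathbb E\,c(V)$, a contradiction.

Hence $\Delta\ge\Delta(0)=0$, and $f$ is nondecreasing on $u\ge1$. Together with the recursion, this gives

$$c(u)-\rho\,c(v)\le uf(u)-vf(u+1)\qquad\text{for }u\ge0,\ 0\le v\le n.$$

For $u=x+y$ and $v=x+z$, the right side is at most $yf(u)-zf(u+1)$ by monotonicity of $f$. So Eq. (2) holds, and $L_n(c)\le\rho$. ∎

## 4. The value of knowing the demand

Write $P_s(u)=e^{-s}s^u/u!$. We use two standard facts for integers $s\ge1$: $P_s(s)\ge1/(e\sqrt s)$, and $s$ is a median of $\mathrm{Poi}(s)$.

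*Proof of Theorem 3(i).* Constant policies give $G\le L$. Assume $G<\infty$ and fix a policy. The policy is bounded, so $\mathbb E\,c(U)<\infty$.

**The bound $L\le\kappa G^4$.** For $1\le s\le u$, Eq. (6) and the monotonicity of $v$ give $\pi(u)\le\pi(s)\,v(u)^{u-s}s!/u!$. Equivalently,

$$\pi(u)\,P_s(s)\,\big(s/v(u)\big)^{u-s}\le\pi(s)\,P_s(u).$$

Multiply by $c(u)$ and sum over $1\le s\le u$. With

$$\Omega(u,v)=\sum_{s=1}^uP_s(s)\,(s/v)^{u-s},$$

we obtain

$$\mathbb E\big[c(U)\,\Omega(U,V)\big]\le\sum_{s\ge1}\pi(s)\,\mathbb E\,c(\mathrm{Poi}(s))\le G\,\mathbb E\,c(U).$$

The states with $\Omega(u,v(u))\le2G$ therefore carry at least half of $\mathbb E\,c(U)$. By Lemma 3, it suffices to prove that $\Omega(u,v)\le2G$ implies $c(u)=O(G^4)\,c(v)$.

This is trivial if $u\le v$. For $u>v\ge1$, let $T=\Pr[\mathrm{Poi}(v)\ge u]$. Then $T\,c(u)\le G\,c(v)$, so it suffices to show that $1/T=O(G^3)$. Set

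$$t=u-v,\qquad\lambda=\ln(u/v),\qquad I=u\lambda-t=\int_v^u\ln(s/v)\,ds.$$

We have $P_v(k)=P_u(k)e^{t-k\lambda}$. By the median property and Chebyshev's inequality, $\mathrm{Poi}(u)$ lies in $[u,u+2\sqrt u]$ with probability at least $1/4$. Hence

$$T\ge\tfrac14\exp\big(-I-2\sqrt u\,\lambda\big).\tag{9}$$

*Case $t<32\sqrt u$.* Either $u\le64^2$, or $v\ge u/2$ and $\lambda\le t/v\le64/\sqrt u$. In both situations $\sqrt u\,\lambda$ is bounded by an absolute constant. So is $I\le t\lambda\le32\sqrt u\,\lambda$. By Eq. (9), $1/T=O(1)$.

*Case $t\ge32\sqrt u$.* Let $s_0=(u+v)/2$. Concavity of the logarithm gives

$$t\lambda/2\le I\le t\ln(s_0/v).$$

The first inequality implies $2\sqrt u\,\lambda\le t\lambda/16\le I/8$. By Eq. (9), $T\ge\frac14e^{-9I/8}$.

The interval $[s_0,s_0+t/8]$ contains at least $t/8-1\ge3\sqrt u$ integers $s$. Each of them satisfies $P_s(s)\ge1/(3\sqrt u)$ and

$$(u-s)\ln(s/v)\ge\tfrac38\,t\ln(s_0/v)\ge\tfrac38I.$$

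So $\Omega(u,v)\ge e^{3I/8}$, and $1/T\le4\,\Omega(u,v)^3\le32G^3$, as required.

**The bound for $G$ near 1.** By convexity,

$$c(u)=c(1)\,u+\sum_{k\ge1}\beta_k(u-k)_+\qquad\text{with }\beta_k\ge0.$$

Eq. (6) gives $\mathbb EU=\mathbb EV$ and $\mathbb E[(U-V)\mathbf 1_{U\ge k}]=k\pi(k)$. Since $(U-k)_+-(V-k)_+\le(U-V)\mathbf 1_{U\ge k}$, we get

$$\mathbb E\,c(U)-\mathbb E\,c(V)\le\sum_k\beta_k\,k\pi(k).\tag{10}$$

Let $\varphi_k(s)=\mathbb E(\mathrm{Poi}(s)-k)_+-(s-k)_+$, which is nonnegative by Jensen's inequality. The definition of $G$ gives

$$\sum_k\beta_k\sum_s\pi(s)\varphi_k(s)\le(G-1)\,\mathbb E\,c(U).\tag{11}$$

The function $\varphi_k$ is 1-Lipschitz, being a difference of two nondecreasing 1-Lipschitz functions. Also, $\varphi_k(k)=kP_k(k)\ge h$, where $h=\sqrt k/e$.

For integers $0\le j\le h$, put $s_j=k-j$ if $v(k)\le k$, and $s_j=k+j$ otherwise. In either case, Eq. (6) and the monotonicity of $v$ give

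$$\pi(s_j)/\pi(k)\ge(1-j/k)^j\ge1-j^2/k\ge1-e^{-2}.$$

Therefore

$$\sum_s\pi(s)\varphi_k(s)\ge(1-e^{-2})\,\pi(k)\sum_{0\le j\le h}(h-j)\ge(1-e^{-2})\,\pi(k)\,\frac{h^2}2\ge\frac{k\pi(k)}{18}.$$

Together with Eqs. (10) and (11), this yields $\mathbb E\,c(U)-\mathbb E\,c(V)\le18(G-1)\,\mathbb E\,c(U)$. Lemma 3 gives the stated bound.

Finally, if $G\le37/36$, that bound implies $L\le1+36(G-1)\le G^{36}$. If $G>37/36$, then $\kappa$ is at most a fixed power of $G$. Hence $L\le G^\gamma$ for an absolute constant $\gamma$. ∎

*Proof of Theorem 3(ii).* Let $\alpha=\sqrt{2\ln g}$, and for $\eta>0$ define

$$h(x)=\cosh(2\alpha\sqrt x)-1,\qquad c(x)=x+\eta\,h(x).$$

The function $h$ is a power series with nonnegative coefficients and no constant term. So $c$ is convex and comes from a positive latency.

We have $h(x)\le\frac12e^{2\alpha\sqrt x}$ and $2\sqrt x\le2\sqrt v+(x-v)/\sqrt v$. As $v\to\infty$, these give

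$$\mathbb E\,h(\mathrm{Poi}(v))\le\tfrac12e^{2\alpha\sqrt v}\exp\!\Big(v\big(e^{\alpha/\sqrt v}-1-\alpha/\sqrt v\big)\Big)=(g+o(1))\,h(v).$$

Thus there is a $v_0$, independent of $\eta$, such that $\mathbb E\,c(\mathrm{Poi}(v))\le(g+\varepsilon)\,c(v)$ for all $v\ge v_0$. For each of the finitely many smaller $v$, the ratio tends to 1 as $\eta\to0$. Hence $G\le g+\varepsilon$ for small $\eta$.

Now fix $0<\beta<\alpha$ and let $v(u)=\max\{1,\lceil u-\beta\sqrt u\,\rceil\}$. Then

$$\frac{\omega(u+1)}{\omega(u)}=1-\frac{\beta}{\sqrt u}+O(1/u),$$

so $\ln\omega(u)=-2\beta\sqrt u+O(\ln u)$. Consequently $\sum_u\omega(u)c(u)$ diverges. Also, $c(v(u))/c(u)\to e^{-\alpha\beta}$. Letting $k\to\infty$ in Eq. (7) gives $L\ge e^{\alpha\beta}$. Letting $\beta\uparrow\alpha$ gives $L\ge e^{\alpha^2}=g^2$. ∎

*Proof of Theorem 3(iii).* We first treat $c(x)=x^p$ with $p=d+1$. Let $u^*=p/\ln p$, and let $k$ be the least integer with $k!\ge2^p$. Stirling's formula gives $k=(\ln2+o(1))u^*$. By Dobiński's formula,

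$$\mu(u)=\frac{u^p}{e\,B_p\,u!}$$

is a probability distribution. Fix $\varepsilon\in(0,0.1)$ and take $p$ large.

**Lower bound.** Let $v(u)=1$ for $u<k$ and $v(u)=2$ for $u\ge k$. Then $\omega(u)=2^{(u-k)_+}/u!$, and

$$\sum_u\omega(u)\,v(u)^p\le e+2\cdot 2^p/k!\le e+2.$$

Let $u_-=\lfloor(1-\varepsilon)u^*\rfloor$. For $1\le u<u_-$,

$$\frac{\mu(u+1)}{\mu(u)}=\frac{(1+1/u)^p}{u+1}\ge\frac{e^{p/u_-}}{u_-}\ge\frac{p^{1/(1-\varepsilon)}}{p}\ge2.$$

So $\mu$ puts mass at least $1/2$ on $u\ge u_-$. It follows that $\sum_u\omega(u)u^p\ge2^{u_--k}\,eB_p/2$. By Lemma 3,

$$L(c)\ge\tfrac14\,B_p\,2^{u_--k}.\tag{12}$$

**Upper bound.** Fix any policy. Let $Z=\mathbb EV^p\ge1$, $u_+=(1+\varepsilon)u^*$ and $\sigma=u_+/3$. We split $\mathbb EU^p=\sum_u\pi(u)u^p$ into three parts.

*(a) States with $u\le\sigma v(u)$.* These contribute at most $\sigma^pZ$. The term $u=\lceil u^*\rceil$ of Dobiński's formula gives $B_p\ge((1-o(1))u^*/e)^p$. Since $(1+\varepsilon)/3<1/e$, we have $\sigma^p\le B_p$. The contribution is at most $B_pZ$.

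*(b) States with $u>\sigma v(u)$ and $u>u_+$.* For these, $v(u-1)/u<1/\sigma$, and so

$$\frac{\pi(u)u^p}{\pi(u-1)(u-1)^p}=\frac{v(u-1)}u\Big(1+\frac1{u-1}\Big)^p\le\frac{e^{p/(u_+-1)}}{\sigma}=\frac{p^{1/(1+\varepsilon)+o(1)}}{\sigma}\le\frac12.$$

These states contribute at most $\frac12\mathbb EU^p$.

*(c) States with $\sigma v(u)<u\le u_+$.* Here $v(u)<3$. If $v(u)=1$, then $\pi(u)=\pi(0)/u!\le Z/u!$.

If $v(u)=2$, let $j\le u$ be the first state with $v(j)=2$. Then $\pi(u)=\pi(0)2^{u-j}/u!$. Moreover, $Z\ge2^p\pi(j)=2^p\pi(0)/j!$, so

$$\pi(0)\le Z\min\{1,\ j!/2^p\}.$$

We claim that $2^{-j}\min\{1,j!/2^p\}\le2^{1-k}$. This is clear for $j\ge k-1$. For smaller $j$, it follows from $j!/2^j\le(k-1)!/2^{k-1}$, which holds once $k\ge5$, together with $(k-1)!<2^p$.

Since $u_+>k$, both cases give $\pi(u)\le Z\,2^{u_+-k+1}/u!$. By Dobiński's formula, these states contribute at most $eB_p2^{u_+-k+1}Z$.

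Adding the three parts and using Lemma 3,

$$L(c)\le2B_p\big(1+e\,2^{u_+-k+1}\big).\tag{13}$$

As $\varepsilon$ is arbitrary, Eqs. (12) and (13) prove the stated asymptotics for the latency $x^d$.

It remains to pass to all polynomials of degree at most $d$. For fixed $\rho$, Eq. (2) is linear in $(c,f)$. Hence $L^{(d)}=\max_{1\le q\le d+1}L(x^q)$. Each $L(x^q)$ is finite by part (i). For every $\varepsilon'>0$ and all large $q$, it is at most $B_q\,2^{(1-\ln2+\varepsilon')q/\ln q}$, and this bound increases to infinity with $q$. The maximum therefore has the same asymptotics. ∎
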